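# A two-phase convergence proof for super-twisting distributed differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the first-order distributed differentiator REDCHO on a fixed, connected, undirected graph, with a known bound on the mismatch between the local signals. Its global finite-time consensus was recently established through a homogeneous Lyapunov function built from a convex conjugate. We give an elementary proof in two steps. First, after a finite time, the speed of the consensus error stays below a small multiple of the square root of that error. Second, under this speed bound, one identity drives the error to zero in finite time. The proof uses no convex duality or homogeneity theory, and it gives sufficient, though conservative, gains in closed form. The agents recover the average signal and its derivative asymptotically if the leakage rate is positive or the internal states initially sum to zero.

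## 1. Introduction

In distributed differentiation, each agent of a network measures a time-varying signal and must estimate the average of all the signals, and its derivative, by communicating only with its neighbors. Linear Dynamic Average Consensus (DAC) protocols generally leave a residual error when the signals keep varying (Kia et al., 2019). High-Order Sliding Modes (HOSM) remove this error. The Exact Dynamic Consensus of High Order (EDCHO) protocol does so under a zero-sum initialization (Aldana-López et al., 2021). Its robust version, REDCHO, replaces that initialization by linear leakage terms, and was originally shown to converge locally (Aldana-López et al., 2022).

At first order, REDCHO is a networked form of the super-twisting algorithm (Levant, 1998). The scalar algorithm has both geometric proofs (Levant, 1998; Behera et al., 2018) and Lyapunov proofs (Moreno and Osorio, 2012), but these exploit its planar state space. Global convergence over networks is the main theorem of Aldana-López et al. (2026), the work closest to this one. Their proof embeds the error dynamics in an abstract system and builds a Lyapunov function from a potential and its convex conjugate. It develops the properties of this conjugate, inverts the gradient of the potential, and applies two lemmas on homogeneous functions from Cruz-Zavala and Moreno (2019). One gain threshold is left as the value of a nonlinear program. Aldana-López (2026) extends the conjugate construction to arbitrary order, with leakage rates proportional to the homogeneity weights.

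In this work, we prove the first-order theorem without a global Lyapunov function. We show that every error trajectory enters, and remains in, a region where its speed is small compared with the square root of the error. Inside that region, an explicit function with two terms is positive and decreasing, so no conjugate is needed. The only external result used is the existence of solutions.

Several ingredients have earlier sources. The error coordinates and the two terms just mentioned appear in Aldana-López et al. (2026). Bounding a speed through monotonicity and difference quotients is classical for monotone evolution equations (Brezis, 1973), and parabolic regions are familiar from scalar second-order sliding modes (Levant, 2007). The identity in the second step is a form of the virial identity of mechanics, for a system with Hessian-driven damping in the sense of Alvarez et al. (2002). The contribution here is the speed bound over networks and the short proof it allows.

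### 1.1 Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. We write $\lceil a\rfloor^{1/2}=|a|^{1/2}\operatorname{sign}(a)$, applied componentwise to vectors. A bar denotes the average over the agents, and bold letters stack the agents' variables, as in $\bar s=\frac1N\sum_i s_i$ and $\mathbf s=[s_1,\dots,s_N]^\top$.

## 2. Distributed Differentiation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed, connected, undirected graph with $N\ge2$ nodes, neighbor sets $\mathcal N_i$ and oriented incidence matrix $\mathbf D$. Let $\mathbf P=\mathbf I-\frac1N\mathbf 1\mathbf 1^\top$ be the projection onto $\mathcal X=\mathbf 1^\perp$. Denote by $c>0$ the square root of the algebraic connectivity, the smallest nonzero eigenvalue of $\mathbf D\mathbf D^\top$. Then

$$
\|\mathbf D^\top\mathbf x\|\ge c\|\mathbf x\|,\qquad \mathbf x\in\mathcal X. \tag{1}
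$$

Agent $i$ measures a twice differentiable signal $s_i(t)$.

**Assumption 1.** For given $\gamma\ge0$ and $L>0$, all $i\in\mathcal V$ and all $t\ge0$,

$$
\big|\ddot{\bar s}-\ddot s_i+2\gamma(\dot{\bar s}-\dot s_i)+\gamma^2(\bar s-s_i)\big|\le \frac{L}{\sqrt N}.
$$

The first-order REDCHO protocol, with leakage rate $\gamma$, is

$$
\begin{aligned}
\dot\eta_{i,0}&=k_0\sqrt L\sum_{j\in\mathcal N_i}\lceil\hat s_{i,0}-\hat s_{j,0}\rfloor^{1/2}+\eta_{i,1}-\gamma\eta_{i,0},\\
\dot\eta_{i,1}&=k_1L\sum_{j\in\mathcal N_i}\operatorname{sign}(\hat s_{i,0}-\hat s_{j,0})-\gamma\eta_{i,1},\\
\hat s_{i,0}&=s_i-\eta_{i,0},\qquad \hat s_{i,1}=\dot s_i-\eta_{i,1}+\gamma\eta_{i,0}.
\end{aligned} \tag{2}
$$

A solution is a locally absolutely continuous function satisfying (2) almost everywhere. Here $\operatorname{sign}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends of an edge. This includes all Filippov solutions. The resulting right-hand side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly in the state. Hence, solutions exist from every initial condition and extend to $[0,\infty)$ (Filippov, 1988).

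**Theorem 2.** *Let $\mathcal G$ be as above and let Assumption 1 hold. Choose*

$$
k_1>\frac1c,\qquad k_0>\frac{9M}{c^2\sqrt m}, \tag{3}
$$

*where*

$$
m=k_1-\frac1c,\qquad M=1+k_1\Big(\sum_{i=1}^N|\mathcal N_i|^2\Big)^{1/2}.
$$

*Then, for every initial condition and every solution of (2), there is a finite $T$ such that*

$$
\hat s_{i,0}(t)=\hat s_{j,0}(t),\qquad \hat s_{i,1}(t)=\hat s_{j,1}(t) \tag{4}
$$

*for all $i,j\in\mathcal V$ and $t\ge T$. If $\gamma>0$, every agent also satisfies*

$$
\lim_{t\to\infty}|\hat s_{i,0}(t)-\bar s(t)|=0,\qquad \lim_{t\to\infty}|\hat s_{i,1}(t)-\dot{\bar s}(t)|=0. \tag{5}
$$

*If $\gamma=0$, then (5) holds if and only if $\bar\eta_0(0)=\bar\eta_1(0)=0$.*

**Remark 3.** This is the main theorem of Aldana-López et al. (2026), with its existence claim for the gains made explicit. As in their proof, every $k_1>1/c$ is allowed and the gains do not depend on $L$ or $\gamma$. We have spelled out three conditions that their statement omits but needs:

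- The graph must be connected, since otherwise some signals cannot influence some agents.
- The protocol must use $L>0$, since $L=0$ removes all coupling. If the bound in Assumption 1 holds with $L=0$, it holds with every $L>0$.
- For $\gamma=0$, no gains give (5) without the zero-sum initialization, as Section 4 shows. Aldana-López (2026) also imposes this condition.

To obtain the error system, define

$$
\mathbf x=\frac1L\mathbf P(\mathbf s-\boldsymbol\eta_0),\qquad
\mathbf y=\frac1L\mathbf P(\dot{\mathbf s}+\gamma\mathbf s-\boldsymbol\eta_1),
$$

both with values in $\mathcal X$. Write

$$
\mathbf v=\dot{\mathbf x},\qquad \mathbf z=\mathbf D^\top\mathbf x,\qquad \rho=\|\mathbf z\|^{1/2}.
$$

Assumption 1 makes $\mathbf P\ddot{\mathbf s}$ locally bounded, so $\mathbf y$ is locally absolutely continuous, as is $\mathbf x$. Since $\mathbf P\mathbf D=\mathbf D$, differentiation along (2) gives

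$$
\mathbf v=\mathbf y-k_0\mathbf D\lceil\mathbf z\rfloor^{1/2}-\gamma\mathbf x,\qquad
\dot{\mathbf y}=\mathbf w-\gamma\mathbf y, \tag{6}
$$

where

$$
\mathbf w=-k_1\mathbf D\operatorname{sign}(\mathbf z)+\mathbf d,\qquad
\mathbf d=\frac1L\mathbf P(\ddot{\mathbf s}+2\gamma\dot{\mathbf s}+\gamma^2\mathbf s).
$$

The expression for $\mathbf v$ is continuous in time. Thus, $\mathbf x$ is continuously differentiable and the first equation in (6) holds at every $t$.

Assumption 1 gives $\|\mathbf d\|\le1$. Entry $i$ of $\mathbf D\operatorname{sign}(\mathbf z)$ has magnitude at most $|\mathcal N_i|$, and $\langle\mathbf x,\mathbf D\operatorname{sign}(\mathbf z)\rangle=\sum_\ell|z_\ell|\ge\|\mathbf z\|$. Together with (1), these facts yield, almost everywhere,

$$
\|\mathbf w\|\le M,\qquad \langle\mathbf x,\mathbf w\rangle\le-m\rho^2. \tag{7}
$$

No other property of $\mathbf w$ will be used.

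## 3. Two-Phase Convergence

Throughout this section, the hypotheses of Theorem 2 hold and one solution is fixed. Set $\varepsilon=9M/(c^2k_0)$. Then

$$
\varepsilon^2<m,\qquad \varepsilon<\frac{ck_0}{9}. \tag{8}
$$

The first inequality restates the condition on $k_0$ in (3). For the second, $c^2\le\operatorname{tr}(\mathbf D\mathbf D^\top)\le\sum_i|\mathcal N_i|^2$, so $c\varepsilon^2<ck_1<M=c^2k_0\varepsilon/9$.

The argument has two parts. Lemma 4 shows that $\|\mathbf v\|\le\varepsilon\rho$ after a finite time, and Lemma 5 turns this bound into finite-time convergence.

### 3.1 Reaching the low-speed region

As motivation, formally differentiating $\mathbf v$ in (6) produces a damping of strength at least $k_0c^2/(2\rho)$. When $\|\mathbf v\|>\varepsilon\rho$, this damping overcomes the bounded forcing $\dot{\mathbf y}$. The proof uses backward differences, which remain valid when entries of $\mathbf z$ vanish.

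**Lemma 4.** *Let $t_0=\|\mathbf y(0)\|/M$ and $t_1=t_0+\|\mathbf v(t_0)\|/M$. Then*

$$
\|\mathbf v(t)\|\le\varepsilon\rho(t),\qquad t\ge t_1. \tag{9}
$$

**Proof.** Variation of constants in (6), with (7), gives $\gamma\|\mathbf y(t)\|\le\gamma e^{-\gamma t}\|\mathbf y(0)\|+M$. Since $\gamma e^{-\gamma t}\le1/t$, it follows that $\|\dot{\mathbf y}\|\le3M$ for almost every $t>t_0$.

Let $r=\|\mathbf v\|-\varepsilon\rho$, which is continuous. Fix $t>t_0$ with $r(t)>0$, and write $\Delta_hf=(f(t)-f(t-h))/h$. We claim that

$$
\Delta_hr<-M\quad\text{for all sufficiently small }h>0. \tag{10}
$$

Put $\nu=\|\mathbf v(t)\|>0$, $\mathbf u=\mathbf v(t)/\nu$ and $\mathbf p=\mathbf D^\top\mathbf u$, so that $\|\mathbf p\|\ge c$ by (1). As $h\downarrow0$, we have $\Delta_h\mathbf x\to\nu\mathbf u$ and $\Delta_h\mathbf z\to\nu\mathbf p\ne\mathbf 0$. Hence, for small $h$ and every edge $\ell$,

$$
\langle\mathbf u,\Delta_h\mathbf x\rangle\ge0,\qquad p_\ell\,\Delta_hz_\ell\ge0,\qquad R_h:=\rho(t)+\rho(t-h)>0.
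$$

For real $a,b$, the difference $\lceil a\rfloor^{1/2}-\lceil b\rfloor^{1/2}$ has the sign of $a-b$, and

$$
\big|\lceil a\rfloor^{1/2}-\lceil b\rfloor^{1/2}\big|\,\big(|a|^{1/2}+|b|^{1/2}\big)\ge|a-b|.
$$

Indeed, equality holds if $ab\ge0$, and otherwise the left side is $(|a|^{1/2}+|b|^{1/2})^2$. Since $|z_\ell|^{1/2}\le\rho$, we obtain $p_\ell\,\Delta_h\lceil z_\ell\rfloor^{1/2}\ge p_\ell\,\Delta_hz_\ell/R_h$. Summing over the edges, and using (6) and $\|\mathbf v(t-h)\|\ge\langle\mathbf u,\mathbf v(t-h)\rangle$,

$$
\Delta_h\|\mathbf v\|\le\langle\mathbf u,\Delta_h\mathbf v\rangle\le3M-\frac{k_0\langle\mathbf p,\Delta_h\mathbf z\rangle}{R_h}.
$$

Moreover, $|\Delta_h\rho|=\big|\Delta_h\|\mathbf z\|\big|/R_h\le\|\Delta_h\mathbf z\|/R_h$. Therefore,

$$
\Delta_hr\le3M-\frac{k_0\langle\mathbf p,\Delta_h\mathbf z\rangle-\varepsilon\|\Delta_h\mathbf z\|}{R_h}.
$$

As $h\downarrow0$, the numerator tends to

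$$
\nu\|\mathbf p\|\big(k_0\|\mathbf p\|-\varepsilon\big)>\frac89\nu c^2k_0=\frac{8M\nu}{\varepsilon},
$$

where we used (8). The positive denominator tends to $2\rho(t)<2\nu/\varepsilon$. The quotient thus exceeds $4M$ for small $h$, even if $\rho(t)=0$. This proves (10).

Now suppose that $r(\tau)>0$ for some $\tau>t_1$. Let $\alpha\in[t_0,\tau)$ be the smallest number such that $r>0$ on $(\alpha,\tau]$. By (10), the maximum of $r(t)+Mt$ over $[\alpha,\tau]$ can only be attained at $\alpha$. Hence,

$$
r(\alpha)\ge r(\tau)+M(\tau-\alpha)>0.
$$

Continuity and minimality force $\alpha=t_0$. Then $r(t_0)>M(t_1-t_0)=\|\mathbf v(t_0)\|$, which contradicts the definition of $r$. Thus $r\le0$ for $t>t_1$, and also at $t_1$ by continuity. ∎

### 3.2 Convergence inside the region

**Lemma 5.** *There is a finite $T\ge t_1$ such that $\mathbf x(t)=\mathbf y(t)=\mathbf 0$ for all $t\ge T$.*

**Proof.** Define

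$$
\Phi=\langle\mathbf x,\mathbf y\rangle-\frac{2k_0}{3}Q,\qquad Q=\sum_\ell|z_\ell|^{3/2}.
$$

With $\mathbf g=\mathbf D\lceil\mathbf z\rfloor^{1/2}$, we have $\langle\mathbf x,\mathbf g\rangle=Q$, $\dot Q=\frac32\langle\mathbf g,\mathbf v\rangle$ and $\mathbf y=\mathbf v+\gamma\mathbf x+k_0\mathbf g$. Substitution gives

$$
\Phi=\langle\mathbf x,\mathbf v\rangle+\gamma\|\mathbf x\|^2+\frac{k_0}{3}Q \tag{11}
$$

and, almost everywhere,

$$
\begin{aligned}
\dot\Phi&=\langle\mathbf v,\mathbf y-k_0\mathbf g\rangle+\langle\mathbf x,\mathbf w-\gamma\mathbf y\rangle\\
&=\|\mathbf v\|^2+\langle\mathbf x,\mathbf w\rangle-\gamma^2\|\mathbf x\|^2-\gamma k_0Q.
\end{aligned} \tag{12}
$$

Let $t\ge t_1$. By (1), (8) and (9), $|\langle\mathbf x,\mathbf v\rangle|\le\varepsilon\rho^3/c\le k_0\rho^3/9$. Also, $\rho^3\le Q\le|\mathcal E|\rho^3$, by comparing the Euclidean norm and the $3/2$-norm of $\mathbf z$. Using these bounds in (11), and (7) and (9) in (12), we obtain

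$$
\frac{2k_0}{9}\rho^3\le\Phi\le\Big(k_0|\mathcal E|+\frac{\gamma\rho}{c^2}\Big)\rho^3,\qquad
\dot\Phi\le-(m-\varepsilon^2)\rho^2. \tag{13}
$$

Since $\varepsilon^2<m$, the locally absolutely continuous function $\Phi$ is nonnegative and nonincreasing on $[t_1,\infty)$. Hence $\rho\le\rho_*:=(9\Phi(t_1)/(2k_0))^{1/3}$ there, and $\Phi\le C\rho^3$ with $C=k_0|\mathcal E|+\gamma\rho_*/c^2$. While $\Phi>0$, it follows that

$$
\frac{\mathrm d}{\mathrm dt}\Phi^{1/3}\le-\frac{m-\varepsilon^2}{3C^{2/3}}
$$

almost everywhere. Consequently, $\Phi(t)=0$ for all

$$
t\ge T:=t_1+\frac{3C^{2/3}\,\Phi(t_1)^{1/3}}{m-\varepsilon^2}.
$$

At these times $\rho=0$ by (13). Then $\mathbf x=\mathbf 0$ by (1), $\mathbf v=\mathbf 0$ by (9), and $\mathbf y=\mathbf 0$ by (6). ∎

## 4. Proof of the Main Result

The outputs of (2) satisfy $\mathbf P\hat{\mathbf s}_0=L\mathbf x$ and $\mathbf P\hat{\mathbf s}_1=L(\mathbf y-\gamma\mathbf x)$. Both vanish for $t\ge T$ by Lemma 5, which proves (4).

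Averaging (2) over the agents cancels the coupling terms, whatever the gains. This leaves $\dot{\bar\eta}_0=\bar\eta_1-\gamma\bar\eta_0$ and $\dot{\bar\eta}_1=-\gamma\bar\eta_1$, so

$$
\bar\eta_0(t)=\big(\bar\eta_0(0)+t\,\bar\eta_1(0)\big)e^{-\gamma t}.
$$

The averages of the two outputs are $\bar s-\bar\eta_0$ and $\dot{\bar s}-\dot{\bar\eta}_0$. By (4), for $t\ge T$,

$$
\hat s_{i,0}-\bar s=-\bar\eta_0,\qquad \hat s_{i,1}-\dot{\bar s}=-\dot{\bar\eta}_0.
$$

If $\gamma>0$, both errors tend to zero. If $\gamma=0$, they do so exactly when $\bar\eta_0(0)=\bar\eta_1(0)=0$. This proves Theorem 2. ∎

**Remark 6.** The same estimates give Lyapunov stability of the origin of (6). From (6) and (7), $\frac{\mathrm d}{\mathrm dt}\|\mathbf y\|\le M$ and $\frac{\mathrm d}{\mathrm dt}\|\mathbf x\|\le\|\mathbf y\|$ almost everywhere. As the initial error tends to zero, so do, in turn, $t_0$, $\mathbf v(t_0)$, $t_1$, the largest error on $[0,t_1]$, and $\rho_*$, uniformly over all solutions. After $t_1$, the bounds $\rho\le\rho_*$ and $\|\mathbf v\|\le\varepsilon\rho_*$ control $\mathbf x$ and $\mathbf y$ through (1) and (6).

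## 5. Discussion

The simplification can be seen by comparing the two proofs. Let $U=\frac23Q$, viewed as a function on $\mathcal X$, and let $U^*$ be its convex conjugate. In the present coordinates, the Lyapunov function of Aldana-López et al. (2026) is

$$
V=(1+\beta)\,U^*(\mathbf y/k_0)-\Phi/k_0,\qquad\beta\ge7.
$$

The conjugate term makes $V$ positive on the whole state space. It is defined only through a maximization, and it puts $\nabla U^*$ into $\dot V$. That is why their analysis calls for duality results and a domination argument on a homogeneous sphere.

Here $\Phi$ is used alone and with the opposite sign. By (11) and (12), a large speed is the only obstacle to its positivity and its decrease, and Lemma 4 removes that obstacle with one scalar inequality. The leakage terms already have favorable signs in both identities.

The gains (3) are conservative, and we have not optimized the constant. For a ring of five agents with $k_1=13$, the threshold on $k_0$ is about $110$, whereas Aldana-López et al. (2026) report a numerically computed threshold of $3.45$. Their auxiliary theorem for general convex potentials is bypassed rather than reproved. Their event-triggered protocols, and the higher-order results of Aldana-López (2026), are outside the scope of this work.

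## 6. Conclusions

For connected undirected graphs and signals satisfying Assumption 1, global finite-time consensus of first-order REDCHO follows from a speed bound and one identity. The resulting sufficient gains depend only on the algebraic connectivity and the node degrees, and they are valid for every $L>0$ and $\gamma\ge0$.

## References

Aldana-López, R. (2026). Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250.

Aldana-López, R., Aragüés, R., and Sagüés, C. (2021). EDCHO: High order exact dynamic consensus. *Automatica*, 131, 109750.

Aldana-López, R., Aragüés, R., and Sagüés, C. (2022). REDCHO: Robust exact dynamic consensus of high order. *Automatica*, 141, 110320.

Aldana-López, R., Pérez-Salesa, I., Gomez-Gutierrez, D., Aragüés, R., and Sagüés, C. (2026). Super-twisting over networks: A Lyapunov approach for distributed differentiation. arXiv:2602.01857.

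Alvarez, F., Attouch, H., Bolte, J., and Redont, P. (2002). A second-order gradient-like dissipative dynamical system with Hessian-driven damping: Application to optimization and mechanics. *Journal de Mathématiques Pures et Appliquées*, 81, 747–779.

Behera, A.K., Chalanga, A., and Bandyopadhyay, B. (2018). A new geometric proof of super-twisting control with actuator saturation. *Automatica*, 87, 437–441.

Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Cruz-Zavala, E. and Moreno, J.A. (2019). Levant's arbitrary-order exact differentiator: A Lyapunov approach. *IEEE Transactions on Automatic Control*, 64, 3034–3039.

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Kia, S.S., Van Scoy, B., Cortés, J., Freeman, R.A., Lynch, K.M., and Martínez, S. (2019). Tutorial on dynamic average consensus: The problem, its applications, and the algorithms. *IEEE Control Systems Magazine*, 39(3), 40–72.

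Levant, A. (1998). Robust exact differentiation via sliding mode technique. *Automatica*, 34, 379–384.

Levant, A. (2007). Principles of 2-sliding mode design. *Automatica*, 43, 576–586.

Moreno, J.A. and Osorio, M. (2012). Strict Lyapunov functions for the super-twisting algorithm. *IEEE Transactions on Automatic Control*, 57, 1035–1040.
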